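# The sharp Legendre–Clebsch condition for balanced controls is semialgebraic exactly up to two inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani and Rampazzo gave higher order necessary conditions for balanced optimal controls, whose control set may be discrete. Their Legendre–Clebsch condition of step 3 is limited to one input. With several inputs, the sharp condition is an inequality of Dmitruk, to be checked on all closed loops with admissible velocities. We show that it holds for bounded balanced minimizers of smooth control-affine problems, and we determine when it reduces to finitely many algebraic inequalities. For two inputs, and any compact convex set of velocities containing the origin in its interior, it suffices to test convex loops through the origin. For an $N$-gon of velocities, polygons with at most $N+1$ sides suffice, so two balanced inputs require only pentagons. For three or more balanced inputs the condition is neither semialgebraic nor subanalytic.

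## 1. Introduction

Consider the problem
$$
(P)\qquad \min\Psi(x(T)),\qquad \dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\quad u\in U,\qquad x(0)=\hat x,\quad x(T)\in\mathfrak T .
$$
Write $g_a=\sum a^ig_i$ for $a\in\mathbb R^m$. Given an optimal process $(\bar u,\bar x)$, put $F_t=f+g_{\bar u(t)}$. If $\bar u$ ranges in the interior of $U$, some adjoint arc $p$ satisfies the Goh and Legendre–Clebsch conditions [8, 9]
$$
p\cdot[g_a,g_b]=0,\qquad p\cdot[g_a,[F_t,g_a]]\ge0 .\tag{1.1}
$$
Angrisani and Rampazzo [1] replace interiority by the hypothesis that $\bar u$ is *balanced*: its $i$-th component can be raised by some $\alpha^i>0$ and lowered by some $\beta^i>0$ without leaving $U$. Their variations are generated by explicit closed polygons. They treat brackets of length two for every $m$, and brackets of length three only for $m=1$.

For $m\ge2$, a variation of fixed amplitude produces the brackets $[g_i,[g_j,g_k]]$ at the same order as the brackets $[g_i,[f,g_j]]$. Dmitruk [4, 5] discovered this for controls interior to a convex set. His necessary conditions and his sufficient conditions for a Pontryagin minimum both involve the inequality
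$$
\int p\cdot\Big(\tfrac12[g_\Gamma,[F_t,g_\Gamma]]+\tfrac13[g_\Gamma,[g_{\dot\Gamma},g_\Gamma]]\Big)\,ds\ \ge0,\tag{1.2}
$$
where $t$ is frozen and $\Gamma(s)$ runs over all loops with velocity in $U-\bar u(t)$.

Unlike (1.1), this is an infinite-dimensional test, and one would like to replace it by a finite one. To our knowledge this has been done when $U$ is the whole space, a strip, or a planar ellipse [5, 6], but not for polygons. We settle the question in the balanced setting.

- For two inputs we find the shape of the extremal loops for every bounded convex set of velocities with $0$ in its interior. This gives a finite test for every polygon.
- For three or more balanced inputs, no finite system of polynomial inequalities on the brackets is equivalent to (1.2). This is an unsolvability statement of the kind proved by Arnold [2] for Lyapunov stability.

Section 2 states the results and works out an example. Sections 3 and 4 carry (1.2) over to the setting of [1]. The inequality is Dmitruk's and the tools there are classical, namely averaging and set separation. The two main theorems are proved in Sections 5 and 6.

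### 1.1. Remarks on the notation

**Brackets.** We set $[X,Y]=DY\cdot X-DX\cdot Y$, and $e^X$ is the time-one flow of $X$.

**Convex sets and areas.** The polar of $K$ is $K^\circ$, and its gauge is $\mu_K$. In the plane, $a\wedge b=a_1b_2-a_2b_1$ and $a^\perp=(-a_2,a_1)$. Boundaries are run counterclockwise.

**Semialgebraic sets.** These are the finite Boolean combinations of sets defined by polynomial inequalities. They are stable under projections, by the Tarski–Seidenberg theorem. The larger class of globally subanalytic sets is also stable under Boolean operations and projections. A positive function of $\tau>0$ with globally subanalytic graph is asymptotic to some $c\tau^\gamma$, $c>0$, as $\tau\to0$ [11]. A subanalytic cone is globally subanalytic, because it is generated by its trace on the unit sphere.

## 2. The main results

In $(P)$ the fields $f,g_i$ are smooth on $\mathbb R^n$, the cost $\Psi$ is $C^1$, and the sets $U\subseteq\mathbb R^m$ and $\mathfrak T\subseteq\mathbb R^n$ are arbitrary. As in [1], a *local weak minimizer* is optimal among the feasible processes whose controls are close to its own in $L^1$.

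A convex cone $C$ is a *Boltyanski approximating cone* to $\mathfrak T$ at $z$ if there are a convex cone $C_0$, a linear map $A$ with $AC_0=C$, and a continuous $\mathfrak T$-valued map $\Theta(v)=z+Av+o(|v|)$ defined for small $v\in C_0$.

**Definition 2.1.** Let $V\subset\mathbb R^m$ be a finite set that contains $0$ and has $0$ in the relative interior of $\operatorname{co}V$. A control $u$ is *$V$-balanced* on an open interval $I$ if $u(t)+V\subseteq U$ for a.e. $t\in I$. A *cross* on a set of indices $\mathcal S$ is a set
$$
V=\{0\}\cup\{\alpha^i\mathbf e_i,\,-\beta^i\mathbf e_i:\ i\in\mathcal S\},\qquad \alpha^i,\beta^i>0 .
$$

The hypothesis of [1] corresponds to crosses.

**Definition 2.2.** A *$K$-loop* is a Lipschitz map $\Gamma:[0,S]\to\mathbb R^m$ with $\Gamma(0)=\Gamma(S)=0$ and $\dot\Gamma\in K$ a.e. For $K$ compact and convex with $0\in\operatorname{int}K$, let $\mathcal C(K)$ be the set of Lagrangians
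$$
L(y,v)=Q_0(y)+\sum_{i=1}^m v^iQ_i(y),\qquad Q_0,\dots,Q_m\ \text{quadratic forms},
$$
such that $\int_0^SL(\Gamma,\dot\Gamma)\,ds\ge0$ for every $K$-loop.

The set $\mathcal C(K)$ is a closed convex cone in a finite-dimensional space, and $L=|y|^2$ is an interior point. Put
$$
B_t(y,v)=\tfrac12[g_y,[F_t,g_y]]+\tfrac13[g_y,[g_v,g_y]] .
$$

**Theorem 2.3 (The condition of step 3).** *Let $(\bar u,\bar x)$ be a local weak minimizer with $\bar u$ bounded, and let $C$ be a Boltyanski approximating cone to $\mathfrak T$ at $\bar x(T)$. There is a pair $(p,\lambda)\neq0$, with $\lambda\ge0$, such that:*

- **i)** $\dot p=-p\cdot DF_t(\bar x)$ *and* $p(T)\in-\lambda D\Psi(\bar x(T))-C^\circ$;
- **ii)** *for a.e. $t$, the value $\bar u(t)$ maximizes $p(t)\cdot g_u(\bar x(t))$ over $u\in U$.*

*Whenever $\bar u$ is $V$-balanced on $I$, the same pair also satisfies:*

- **iii)** $p(t)\cdot[g_a,g_b](\bar x(t))=0$ *for $t\in I$ and $a,b\in\operatorname{span}V$;*
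- **iv)** $\int_0^Sp(t)\cdot B_t(\Gamma,\dot\Gamma)(\bar x(t))\,ds\ge0$ *for every Lebesgue point $t\in I$ of $\bar u$ and every $\operatorname{co}V$-loop $\Gamma$.*

In coordinates on $\operatorname{span}V$, condition iv) says that $L_t:=p(t)\cdot B_t(\cdot,\cdot)(\bar x(t))$ belongs to $\mathcal C(\operatorname{co}V)$.

**Remark 2.4 (Sharpness).** Suppose that $V$ spans $\mathbb R^m$. For any $L$ as above, consider
$$
(P_L)\qquad\min z(T),\qquad \dot y=u\in V,\quad\dot z=L(y,u),\qquad y(0)=y(T)=0,\quad z(0)=0 .
$$
Along $\bar u=0$ the only multiplier, up to a factor, is $p=(0,-1)$, and it satisfies iii). A computation shows that $L_t$ differs from $L$ by the total derivative of $\frac13\sum y^iQ_i(y)$. Hence *$\bar u=0$ is a local weak minimizer of $(P_L)$ if and only if $L\in\mathcal C(\operatorname{co}V)$*, and in that case it is a global minimizer. Thus iv) is the only restriction that optimality and $V$-balancedness place on $L_t$.

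For $m=1$, condition iv) reads $p\cdot[g,[f,g]]\ge0$. The opposite sign is printed in [1, Theorem 2.3]. The example $L=y^2$, for which this quantity equals $2$, shows that the sign there has to be reversed.

**Theorem 2.5 (Two inputs).** *Let $K\subset\mathbb R^2$ be compact and convex with $0\in\operatorname{int}K$. Given $L$, put $\ell=\partial_2Q_1-\partial_1Q_2$. Then $L\in\mathcal C(K)$ if and only if $Q_0\ge0$ and*
$$
\iint_E\ell(y)\,dy\ \le\ \oint_{\partial E}Q_0(y)\,\mu_K(dy)\tag{2.1}
$$
*for every convex body $E$ with $0\in\partial E$.*

*If $K$ is a polygon with $N$ vertices, it suffices to take for $E$ the convex polygons with at most $N+1$ sides and $0\in\partial E$, in which every side not containing the origin has the direction of a vertex of $K$. In particular, $\mathcal C(K)$ is then semialgebraic.*

**Corollary 2.6 (The pentagon condition).** *Let $m\ge2$ be arbitrary and let $V$ be a cross on $\{i,j\}$. Write $g_y=y_1g_i+y_2g_j$ and*
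$$
\mu(v)=v_1^+/\alpha^i+v_1^-/\beta^i+v_2^+/\alpha^j+v_2^-/\beta^j .
$$
*Condition* iv) *at time $t$ is equivalent to the nonnegativity of the form $p\cdot[g_y,[F_t,g_y]]$ together with*
$$
\iint_Ep\cdot[g_y,[g_i,g_j]]\,dy\ \le\ \frac12\oint_{\partial E}p\cdot[g_y,[F_t,g_y]]\,\mu(dy).
$$
*Here $E$ runs over the convex polygons with at most five sides and $0\in\partial E$, whose sides not containing $0$ are parallel to the axes.*

This follows from Theorem 2.5, because $\ell(y)=p\cdot[g_y,[g_i,g_j]]$ for $L=L_t$.

**Theorem 2.7 (Three or more inputs).** *Let $m\ge3$, let $V$ be a cross on $\{1,\dots,m\}$, and let $K=\operatorname{co}V$.*

- **a)** *The cone $\mathcal C(K)$ is not subanalytic, and hence not semialgebraic.*
- **b)** *Every semialgebraic set containing $\mathcal C(K)$ contains a nonempty open set of Lagrangians $L$ for which $Q_0$ is positive definite and $\bar u=0$ is not a local weak minimizer of $(P_L)$.*
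- **c)** *There is no $N$ such that membership in $\mathcal C(K)$ can be tested on loops with at most $N$ linear pieces.*

### 2.1. A worked out example

Take $(P_L)$ with
$$
V=\{0,\pm\mathbf e_1,\pm\mathbf e_2\},\qquad L(y,u)=y_1^2+y_2^2-k\,y_1^2\,u^{2},
$$
where $u^2$ is the second input. For every $k$, the control $\bar u=0$ satisfies the maximum principle and (1.1), with strict inequality for $a\ne0$.

Here $\ell=2ky_1$. For the pentagon with vertices $(0,0)$, $(1,\pm3)$, $(7,\pm3)$, inequality (2.1) reads $292k\le2024/3$. So $\bar u$ is not optimal for $k=7/3$. In Section 5.4 we find the exact answer: $\bar u$ is optimal if and only if
$$
|k|\le k^*=\frac{(1+\varsigma)^2}{2\varsigma}\approx2.304,\tag{2.2}
$$
where $\varsigma$ is the positive root of $4\varsigma^3+7\varsigma^2-2\varsigma-1$.

## 3. Variations

Let $M(t)$ be the transition matrix from $t$ to $T$ of the equation linearized along $(\bar u,\bar x)$. A vector field multiplied by $M(t)$ is understood to be evaluated at $\bar x(t)$.

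### 3.1. Variation builders

We extend loops by zero outside their domain. The *dilations* of $\Gamma$ are $\Gamma^{(a)}(s)=a\Gamma(s/a)$, with $\Gamma^{(0)}=0$. Its *reversal* is $\Gamma^*(s)=-\Gamma(S-s)$. Both operations preserve the set of velocities. Reversal changes the signs of $\int\Gamma$ and $\int\Gamma^i\dot\Gamma^j$, and it preserves $\int B_t(\Gamma,\dot\Gamma)$.

**Definition 3.1.** We use three kinds of *variation signals*, each with an associated vector $Z\in\mathbb R^n$. In the last two, $\bar u$ is $V$-balanced on $I$ and $\Gamma$ is a $\kappa\operatorname{co}V$-loop for some $\kappa<1$.

1. A *first order signal* is a bounded $U$-valued control $w$. Its vector is $Z=\int_0^TMg_{w-\bar u}\,dt$.
2. A *Goh signal* consists of $V,I,\Gamma$ and a time $t'\in I$. Its vector is $Z=\frac12M(t')\int_0^S[g_\Gamma,g_{\dot\Gamma}]\,ds$.
3. A *signal of step 3* consists of $V,I,\Gamma$ and an interval $[t',t'']\subset I$, where $\int\Gamma=0$ and $\int\Gamma^i\dot\Gamma^j=0$ for all $i,j$. Its vector is
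$$
Z=-\int_{t'}^{t''}M(t)\int_0^SB_t(\Gamma,\dot\Gamma)\,ds\,dt+\frac12\Big[M(t)\int_0^Ss\,[g_\Gamma,g_{\dot\Gamma}]\,ds\Big]_{t=t'}^{t=t''}.
$$

Dilating $\Gamma$ by $a$ multiplies $Z$ by $a^2$ in case 2 and by $a^3$ in case 3.

### 3.2. Control variations

**Theorem 3.2.** *Fix $N$ signals and $\delta>0$. After dilating their loops by a small enough factor, one can find $U$-valued controls $u_{\varepsilon,c}$, for small $\varepsilon>0$ and $c\in[0,1]^N$, with $\|u_{\varepsilon,c}-\bar u\|_{L^1}<\delta$ and the following property. The endpoint $x_{\varepsilon,c}(T)$ is continuous in $c$, and*
$$
x_{\varepsilon,c}(T)=\bar x(T)+\varepsilon^2\sum_kc_kZ_k+o(\varepsilon^2)\quad\text{uniformly in }c.\tag{3.1}
$$

*Proof.* All estimates below are uniform in $c$. After dilation, the loops fit into disjoint intervals $[s_k,s_k+S_k]\subset[0,1]$, with $\sum S_k$ as small as we wish. Put
$$
y_k(t)=\varepsilon\sum_j\Gamma_k^{(a_k)}(t/\varepsilon-j-s_k),\qquad y=\sum_ky_k .
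$$
For a Goh signal, $a_k=c_k^{1/2}$ and the only index is $j=\lfloor t_k'/\varepsilon\rfloor$. For a signal of step 3, $a_k=c_k^{1/3}$ and $j$ runs over the integers with $[j\varepsilon,(j+1)\varepsilon]\subset[t_k',t_k'']$.

The $y_k$ have disjoint supports. The functions $y_k$ and $y_k^i\dot y_k^j$ are $O(\varepsilon)$, and their primitives are $O(\varepsilon^2)$. Approximating $b\in L^1$ by smooth functions, we get
$$
\int_0^tb\,y_k=o(\varepsilon),\qquad\int_0^tb\,y_k^i\dot y_k^j=o(\varepsilon)\qquad\text{uniformly in }t.\tag{3.2}
$$

*Cancelling the linear term.* Integration by parts and (3.2) give
$$
\int_0^T Mg_{\dot y_k}=\int_0^T M[g_{y_k},F_t]=o(\varepsilon).
$$
This vector lies in the range of the map $v\mapsto\int_{I_k}Mg_v$ on $L^\infty(I_k,\operatorname{span}V_k)$. A fixed linear right inverse of that map yields $v_k=o(\varepsilon)$ with $\int Mg_{v_k}=-\int M[g_{y_k},F_t]$. For a first order signal put $v_k=\varepsilon^2c_k(w_k-\bar u)$. Let $v=\sum v_k$ and $\tilde u=\bar u+\dot y+v$.

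*Expansion.* Write the trajectory of $\tilde u$ as $x(t)=e^{g_{y(t)}}(\xi(t))$, so that $x(T)=\xi(T)$. With a star denoting pull-back,
$$
\dot\xi=(e^{g_y})^*(F_t+g_{\dot y}+g_v)-\int_0^1(e^{sg_y})^*g_{\dot y}\,ds=F_t+Y-B_t(y,\dot y)+o(\varepsilon^2),
$$
where $Y=g_v+[g_y,F_t]+\frac12[g_y,g_{\dot y}]$. Gronwall's lemma gives $\xi-\bar x=O(\varepsilon)$. Therefore
$$
M(t)\big(\xi(t)-\bar x(t)\big)=\int_0^tM\big(Y-B_s(y,\dot y)\big)\,ds+O(\varepsilon\|\xi-\bar x\|_\infty)+o(\varepsilon^2).
$$
By (3.2) the integral is $o(\varepsilon)$. Hence $\|\xi-\bar x\|_\infty=o(\varepsilon)$, and the whole remainder is $o(\varepsilon^2)$.

Take $t=T$. The terms $[g_{y_k},F_t]$ are cancelled by the corresponding $g_{v_k}$. First order signals and Goh signals contribute $\varepsilon^2c_kZ_k+o(\varepsilon^2)$. For a signal of step 3, periodic averaging of $B_t(y_k,\dot y_k)$ gives the first term of $\varepsilon^2c_kZ_k$. The second term comes from $\frac12\int M[g_{y_k},g_{\dot y_k}]$: integrate by parts, using that $M[g_i,g_j]$ is Lipschitz in $t$, and then average. So $\tilde u$ satisfies (3.1).

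*Returning to $U$.* Triangulate the relative boundary of each $\operatorname{co}V_k$. Since $\kappa<1$, this expresses $\tilde u(t)$, for small $\varepsilon$, as a convex combination of finitely many fixed admissible controls: $\bar u$, the $w_k$, and $\bar u+a\mathbf 1_{I_k}$ with $a\in V_k$. The weights depend continuously on $c$ in $L^1$. The integrated weight of the controls other than $\bar u$ is at most $T\sum S_k+o(1)$.

We now apply the chattering construction [7]. On each cell of a fine partition of $[0,T]$, use these controls in turn, each for a time equal to the integral of its weight over the cell. The resulting controls are $U$-valued, continuous in $c$ in $L^1$, and within $\delta$ of $\bar u$. As the mesh tends to zero they converge weakly to $\tilde u$, uniformly in $c$. A fine enough mesh therefore preserves (3.1). ∎

## 4. Proof of Theorem 2.3

### 4.1. Finitely many variations

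Fix $N$ signals and apply Theorem 3.2, with $\delta$ the radius of optimality of $\bar u$. We claim that the linear map
$$
(c,v,r)\mapsto\Big(\sum c_kZ_k-Av,\ \ D\Psi(\bar x(T))\sum c_kZ_k+r\Big)
$$
does not send $\mathbb R_+^N\times C_0\times\mathbb R_+$ onto $\mathbb R^{n+1}$.

Otherwise it has a continuous, positively homogeneous right inverse $\eta\mapsto(c,v,r)$. On a small ball $|\eta|\le2\rho$, the continuous maps
$$
\eta\mapsto\varepsilon^{-2}\Big(x_{\varepsilon,c}(T)-\Theta(\varepsilon^2v),\ \ \Psi(x_{\varepsilon,c}(T))-\Psi(\bar x(T))+\varepsilon^2r\Big)
$$
converge uniformly to the identity. By Brouwer's theorem they take the value $(0,-\rho)$ for small $\varepsilon$. This contradicts optimality.

So some $(\xi,-\lambda)\ne0$ is nonpositive on the image cone. Then $p(t)=(\xi-\lambda D\Psi(\bar x(T)))M(t)$ satisfies i), and $p(T)\cdot Z_k\le0$ for all $k$.

### 4.2. Infinitely many variations

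The normalized pairs satisfying i) form a compact set. Hence one of them satisfies $p(T)\cdot Z\le0$ for all signals. First order signals give ii). Goh signals built on parallelograms, in both orientations, give iii).

Let $\Gamma$ be a $\operatorname{co}V$-loop. For $\kappa<1$, the loop $\kappa\Gamma$ followed by its reversal defines a signal of step 3 on any $[t',t'']\subset I$. By iii), $p(T)$ annihilates the second term of its vector. Letting $\kappa\to1$, we obtain
$$
\int_{t'}^{t''}\int_0^Sp(t)\cdot B_t(\Gamma,\dot\Gamma)(\bar x(t))\,ds\,dt\ge0 .
$$
Shrinking $[t',t'']$ to a Lebesgue point of $\bar u$ gives iv). ∎

## 5. Proof of Theorem 2.5

### 5.1. The parametric functional

The next lemma holds in every dimension. Put $\omega=\sum Q_i\,dy^i$.

**Lemma 5.1.** *One has $L\in\mathcal C(K)$ if and only if*
$$
\oint Q_0(y)\,\mu_K(dy)+\omega\ \ge0\tag{5.1}
$$
*on every closed Lipschitz curve. This holds if some locally Lipschitz function $\Phi$ satisfies $\nabla\Phi(y)\cdot v\le Q_0(y)\mu_K(v)+\omega_y(v)$ for a.e. $y$ and all $v$.*

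*Proof.* Running a segment from $0$ and back shows that either condition implies $Q_0\ge0$. The least value of $\int L$ over the admissible parametrizations of a curve is then (5.1). A negative closed curve that misses $0$ can be repeated many times and joined to $0$, which gives a negative loop. The last assertion follows by mollifying $\Phi$. ∎

Now let $m=2$. The necessity of (2.1) follows from Green's formula. For sufficiency, suppose that $Q_0\ge0$ and $L\notin\mathcal C(K)$. We must find a negative curve of the stated form.

We may add $\eta|y|^2$ to $Q_0$, with $\eta>0$ small, since this only increases (5.1). After an orientation-preserving linear change of variables, we then have $Q_0=|y|^2$. As $d\omega$ has a linear coefficient, $\omega=|y|^2\,\zeta_0\cdot dy$ up to an exact form, for a suitable $\zeta_0\in\mathbb R^2$. Thus (5.1) becomes
$$
J_D=\oint|y|^2\,\sigma_D(dy),\qquad\sigma_D(v)=\max_{\zeta\in D}\zeta\cdot v,
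$$
with $D=D_1$, where $D_\rho=\zeta_0+\rho K^\circ$.

For large $\rho$ we have $0\in D_\rho$, so $J_{D_\rho}\ge0$. Let $\rho^*>1$ be the least $\rho$ for which $J_{D_\rho}\ge0$ on all closed curves. A nonconstant closed curve with $J_{D_{\rho^*}}=0$ has $J_{D_1}<0$. It is therefore enough to find such a curve of the required shape.

### 5.2. Existence of a critical loop

Write $y=re$, with $e=e(\theta)=(\cos\theta,\sin\theta)$, and put $s=r^3$. Then
$$
|y|^2dy=\tfrac13\,e\,ds+s\,e^\perp d\theta .
$$
A *petal* is a curve $r=s(\theta)^{1/3}$ defined on an interval of length at most $\pi$, where $s$ is a trigonometric polynomial, positive inside the interval and zero at its ends.

**Lemma 5.2.** *If $J_D\ge0$ on petals, then $J_D\ge0$ on all closed curves.*

*Proof.* Let $s\not\equiv0$ be a trigonometric polynomial with $s(\theta+\pi)=-s(\theta)$. The function $\Lambda s=\frac13s'e+se^\perp$ is $\pi$-periodic. The components of $\{s>0\}$ define petals, and up to finitely many points they form a fundamental domain modulo $\pi$. Hence $\int_0^\pi\sigma_D(\Lambda s)\,d\theta\ge0$.

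Apply the Hahn–Banach theorem to the sublinear functional $\int_0^\pi\sigma_D(\cdot)$ on $L^1([0,\pi],\mathbb R^2)$. We obtain a measurable, $\pi$-periodic, $D$-valued function $c$ with $\int_0^\pi c\cdot\Lambda s=0$ for all such $s$. The function $\phi=\frac13c\cdot e$ therefore satisfies $\phi'=c\cdot e^\perp$ in the sense of distributions, since both functions contain only odd harmonics.

So $\Phi=r^3\phi(\theta)$ is locally Lipschitz, and $\nabla\Phi=r^2c\in|y|^2D$ a.e. Lemma 5.1 applies. ∎

From now on $D=D_{\rho^*}$ and $\sigma=\sigma_D$. For some $\delta>0$,
$$
\sigma(v)\ge\zeta_0\cdot v+\delta|v| .\tag{5.2}
$$

**Lemma 5.3.** *There is a unit-speed curve $y:\,]t_0,t_1[\,\to\mathbb R^2\setminus\{0\}$ of zero cost that tends to $0$ at both ends, and along which $\theta$ is nondecreasing with total increase at most $\pi$. There is also a locally Lipschitz map $\zeta:\,]t_0,t_1[\,\to\partial D$ such that, with $h=r^2\zeta$,*
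$$
\zeta\cdot\dot y=\sigma(\dot y),\qquad\dot h=2\sigma(\dot y)\,y\qquad\text{a.e.}\tag{5.3}
$$
*Moreover $0\notin D$.*

At this stage the interval $]t_0,t_1[$ may be unbounded.

*Proof.* Take $\rho_n\uparrow\rho^*$. By Lemma 5.2 there are petals $s_n$ with $J_{D_{\rho_n}}<0$, and we normalize them by $\max s_n=1$. The integrals
$$
\int\zeta_0\cdot\Lambda s_n\,d\theta=\frac23\int s_n\,\zeta_0\cdot e^\perp d\theta
$$
are bounded. Hence so are the integrals $\int|\Lambda s_n|$, and the graphs of the $s_n$ have bounded length in the $(s,\theta)$-plane.

Parametrize these graphs with constant speed and pass to a uniform limit $(s,\theta)$. The functional $\int\sigma(\frac13\dot se+s\dot\theta e^\perp)$ is lower semicontinuous, so the limit has cost at most $0$. The set $\{s=0\}$ contributes nothing. Each component of $\{s>0\}$ has nonnegative cost, as one sees by truncating it and closing it with radial segments. So every component has zero cost. Take one and parametrize it by arclength.

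Each compact subarc minimizes the cost between its endpoints, since otherwise there would be a negative closed curve. Apply the free-time maximum principle [10] to $\dot y=u$, $|u|\le1$, with running cost $|y|^2\sigma(u)$. The maximized Hamiltonian vanishes, which excludes the abnormal case and gives $h\in r^2\partial D$ and (5.3). These relations bound $h$ and $\dot h$. Ascoli's theorem then yields one $h$ on the whole interval.

If $0\in D$, then $\sigma\ge0$, so $\sigma(\dot y)=0$ a.e. By (5.2), $\zeta_0\cdot y$ would be strictly decreasing. This is impossible, since $y$ tends to $0$ at both ends. ∎

### 5.3. The shape of a critical loop

**Lemma 5.4.** *The curve of Lemma 5.3 is the counterclockwise boundary of a convex body. It consists of a radial segment, an arc along which $\zeta$ moves strictly counterclockwise on $\partial D$, and a second radial segment. The segments may be trivial. At either end, the limit of $\dot y$ is a positive multiple of the limit of $\zeta$, and is an outer normal to $D$ at that point.*

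*Proof.* Put $\nu=h\wedge e$ and $\chi=\theta-\arg\zeta$. By (5.3), $\dot h$ is parallel to $e$. Hence
$$
\nu=|h|\sin\chi,\qquad\dot\nu=|h|\cos\chi\;\dot\theta .\tag{5.4}
$$
Since $0\notin D$, the angle $\arg\zeta$ stays in an interval of length less than $\pi$. So the oscillation of $\chi$ is less than $2\pi$.

*Step 1: $\chi$ tends to a multiple of $\pi$ at both ends.* Let $R(t)=\sup_{]t_0,t]}r$ and $\Delta(t)=\theta(t)-\theta(t_0+)$. By (5.2) and (5.3),
$$
\frac d{dt}\big((h-r^2\zeta_0)\cdot e\big)\ge2\delta\,r|\dot r|-Cr^2\dot\theta .
$$
Integrating from $t_0$, we get $Cr(t)^2\ge(\delta-C\Delta(t))R(t)^2$. So $R\le Cr$ near $t_0$. By (5.4), $|\nu|\le CR^2\Delta=o(r^2)$. Since $|h|\ge r^2\operatorname{dist}(0,D)$, it follows that $\sin\chi\to0$. The argument at $t_1$ is the same.

*Step 2: the set $\{\nu\ne0\}$ is a single interval $]a,b[$.* On a component of this set, $\chi$ lies in some interval $]j\pi,(j+1)\pi[$, and
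$$
\frac d{dt}|\nu|=|h|\cos(\chi-j\pi)\,\dot\theta .
$$
At both ends of the component, $|\nu|$ tends to $0$ and $\chi$ tends to a multiple of $\pi$. As $\dot\theta\ge0$, the limit of $\chi$ must be $j\pi$ at the left end and $(j+1)\pi$ at the right end.

Thus $\chi$ gains $\pi$ on each component. By continuity and Step 1 there are finitely many components, and $\chi$ is constant between them. The bound on its oscillation leaves at most one.

On an interval where $\nu=0$, (5.4) gives $\dot\theta=0$. So there is exactly one component, because a purely radial loop has positive cost by (5.2). Before $a$ and after $b$ we have $\dot y=\pm e$. The sign is constant on each of these two intervals, because $\zeta$ is continuous and cannot pass between two opposite supporting lines of $D$. These are the two radial segments.

*Step 3: the tangent turns monotonically on $]a,b[$.* From (5.3),
$$
\dot\zeta=\frac2{r^2}\big((\zeta\cdot\dot y)\,y-(y\cdot\dot y)\,\zeta\big)=\frac{2\nu}{r^3}\,\dot y^\perp .
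$$
Here $\dot y$ is an outer unit normal to $D$ at $\zeta$. So $\zeta$ is constant outside $]a,b[$. On $]a,b[$ it moves strictly monotonically along $\partial D$, counterclockwise if $\nu>0$ and clockwise if $\nu<0$.

The angle $\psi$ of $\dot y$ is monotone on $]a,b[$ in the same sense. Its jumps are smaller than $\pi$, because $D$ has interior points. Since $\sin(\psi-\theta)=r\dot\theta\ge0$, we may normalize $\psi$ so that
$$
0\le\psi-\theta\le\pi\quad\text{on }]a,b[.\tag{5.5}
$$
In particular $\dot y$ and $\zeta$ have limits at $t_0$ and $t_1$, and the curve has finite length. The limits of $\dot y$ are $e(\theta(t_0+))$ and $-e(\theta(t_1-))$. They are outer normals to $D$ at the corresponding limits of $\zeta$.

*Step 4: $\nu>0$ on $]a,b[$.* If $\nu<0$, the integer $j$ of Step 2 is odd. Then at both ends $-\zeta$ is an outer normal at $\zeta$. So both limits of $\zeta$ are the point of $D$ nearest to the origin, and $\zeta$ makes at least one full clockwise turn. Hence $\psi$ decreases by more than $\pi$ on $]a,b[$, which contradicts (5.5).

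So $\nu>0$ and $j$ is even, which gives the last assertion of the lemma. Put $\psi=\theta$ on the first radial segment and $\psi=\theta+\pi$ on the second. By (5.5), $\psi$ is nondecreasing along the whole closed curve, and it increases by at most $2\pi$. The curve is therefore convex. It has nonempty interior because $\theta$ is not constant. ∎

### 5.4. Conclusion, and the example

Lemma 5.4 proves the first part of Theorem 2.5.

Suppose that $K$ has $N$ vertices. Then $D$ has $N$ sides, whose outer normals are those vertices. On $]a,b[$ the point $\zeta$ meets the vertices of $D$ only finitely many times. So the loop is a convex polygon, and its sides not containing $0$ have distinct directions among the vertices of $K$.

If it had $N+2$ sides, the origin would be a vertex, and the directions of its two radial sides would lie strictly between the same two consecutive vertices of $K$. Both limits of $\zeta$ would then be the same vertex of $D$. By Lemma 5.4 the two radial sides would have the same direction, which is a contradiction. So there are at most $N+1$ sides.

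For such polygons, (2.1) is a semialgebraic relation between $L$ and the vertices of $E$. The Tarski–Seidenberg theorem completes the proof. ∎

*Proof of (2.2).* By symmetry and convexity, $\bar u$ is optimal exactly for $k$ in an interval $[-k^*,k^*]$. Lemmas 5.3 and 5.4 apply for $k=k^*$, with
$$
D=[-1,1]\times[-1-k,\,1-k].
$$
They give $k>1$. Each limit of $\zeta$ is its own outer normal, so it is an endpoint or the midpoint of the lower side of $D$.

The point $\zeta$ cannot run along either half of that side. If it did, $y$ would move downwards along the leftmost side of the loop, where $y_1\le0$. Then $\dot h_1\le0$ by (5.3), while $h_1=r^2\zeta_1$ passes from negative to zero or from zero to positive.

So $\zeta$ runs from $(1,-1-k)$ to $(-1,-1-k)$ along the other three sides. Equation (5.3) determines the lower horizontal side of the loop up to dilation, and it determines the upper one as its mirror image up to dilation. The two sides reach the same vertical line, so the pentagon is symmetric. Normalize its nonzero vertices to
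$$
\Big(\frac{\varsigma}{1+k},\pm\varsigma\Big),\qquad(1,\pm\varsigma).
$$
Integrating (5.3) along the vertical side and along a horizontal side gives
$$
1+\varsigma^2=2\varsigma(k-1),\qquad1+2\varsigma+2\varsigma^2-k=\frac{\varsigma^2}{1+k}.
$$
Eliminating $k$, we obtain $(\varsigma+1)^2(4\varsigma^3+7\varsigma^2-2\varsigma-1)=0$. ∎

## 6. Proof of Theorem 2.7

With a third input, a loop can leave the origin along one ray, travel in a plane that misses the origin, and return along another ray. We use this to recover from $\mathcal C(K)$ the value of a planar problem with fixed endpoints. That value has no power-law asymptotics, because good paths wind many times near a closed curve of almost zero cost. This logarithmic effect is familiar from the Frenkel–Kontorova model [3].

In this section $x$ denotes a point of $\mathbb R^2$, and $r=\|x\|_\infty$.

### 6.1. A planar problem

Let $q(x)=4+3|x|^2$, $A=(4/3,0)$ and $B=(-1,0)$. For $0\le\tau<1$ define
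$$
d(\tau)=\inf\int q(x)\,\|dx\|_1-8(1-\tau)\,x\wedge dx,
$$
where the infimum is over Lipschitz paths from $A$ to $B$.

Let $W=x_2^3-x_1^2x_2$ on the sector $x_1\ge|x_2|$, and extend $W$ so that it is invariant under rotation by $\pi/2$. Values and gradients match on the diagonals, so $W\in C^1$. Also $W(A)=W(B)=0$. Put
$$
G(x,v)=q(x)\|v\|_1-8\,x\wedge v-\nabla W(x)\cdot v,\qquad G_\tau=(1-\tau)G+\tau q\|v\|_1 .
$$
Then $d(\tau)=\inf\int G_\tau(x,dx)$. At $x=(r,s)$ with $|s|\le r$, one finds
$$
\begin{aligned}
G(x,\mathbf e_2)&=4(r-1)^2,\\
G(x,-\mathbf e_2)&=4+8r+2r^2+6s^2,\\
G(x,\pm\mathbf e_1)&=4(1\pm s)^2+(r\pm s)(3r\mp s).
\end{aligned}\tag{6.1}
$$
We have $3r\mp s\ge r\pm s$, and $G(x,\cdot)$ is linear on each quadrant. By rotation invariance it follows that, everywhere,
$$
G(x,v)\ge\tfrac12(r-1)^2\|v\|_1,\qquad G_\tau(x,v)\ge4\tau\|v\|_1 .\tag{6.2}
$$
Moreover $G$ vanishes along the counterclockwise square $\Sigma=\{r=1\}$. This square contains $B$ but not $A$.

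**Lemma 6.1.** *For small $\tau>0$, one has $d(\tau)-d(0)\le C\tau\log(1/\tau)$.*

*Proof.* Put $\rho=|r-1|$. A point with $\rho\le1/2$ can be joined to $B$ by a path of bounded length and of $G$-cost at most $C\rho^2$. To see this, follow the square of radius $r$ counterclockwise to $(r,0)$, go up to $(r,1)$, go left to $(0,1)$, and then follow $\Sigma$. By (6.1) the integrand is $O(\rho^2)$, except on a piece of length $\rho$ where it is $O(\rho)$.

Take a path from $A$ to $B$ of $G$-cost at most $d(0)+\tau$, with $\|\dot x\|_1=1$, and continue it along $\Sigma$ forever. Let $E(t)$ be its cost after time $t$. Comparison with the joining path gives
$$
E(t)\le\tau+C\rho(t)^2 .
$$
For $\rho>1/2$ this holds because $E$ is bounded. By (6.2), $-\dot E\ge\rho^2/2\ge(E-\tau)/(2C)$. Hence $E(t^*)=O(\tau)$ at $t^*=2C\log(1/\tau)$, and $\rho^2=O(\tau)$ at some time in $[t^*,t^*+1]$.

At that time switch to the joining path. The new path has $G$-cost $d(0)+O(\tau)$. Since $q\le16+12\rho^2$ and $\int\rho^2$ is bounded, it also has $\int q\|dx\|_1=O(\log(1/\tau))$. ∎

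**Lemma 6.2.** *As $\tau\to0$, the quotient $(d(\tau)-d(0))/\tau$ tends to $+\infty$.*

*Proof.* Otherwise there are $\tau_n\to0$ and paths with
$$
(1-\tau_n)\int G+\tau_n\int q\|dx\|_1\le d(0)+C\tau_n .
$$
Since $\int G\ge d(0)$, these paths have bounded length. By Ascoli's theorem and lower semicontinuity, $d(0)$ is attained by a path of finite length. Append one turn along $\Sigma$, which costs nothing, and parametrize so that $\|\dot x\|_1=1$.

This path solves the free-time problem with $\|\dot x\|_1\le1$ and running cost $q-8x\wedge\dot x$. As in Lemma 5.3, its adjoint arc $p$ is normal. The function $h=p+8x^\perp$ satisfies
$$
\|h\|_\infty=q=h\cdot\dot x,\qquad\dot h=6x+16\,\dot x^\perp .
$$
When the path turns at the corner $(1,-1)$, necessarily $h=(10,10)$. Along the side $x=(1,s)$ this gives $h=(-10s,\,7+3s^2)$. The other sides follow by rotation. So $(x,h)$ ends on a periodic extremal over $\Sigma$.

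We claim that if $(x,h)$ lies on this extremal at some positive time, it also does so just before. Inside the side $x=(1,s)$ we have $|h_1|<h_2$, which forces $\dot x=\mathbf e_2$ nearby. Near the corner $(1,-1)$ both components of $h$ are positive, so $\dot x$ lies on the segment $[\mathbf e_1,\mathbf e_2]$. There
$$
\frac d{dt}(h_2-h_1)=6(x_2-x_1)+16>0 .
$$
So just before the corner $h_1>h_2$, and $\dot x=\mathbf e_1$. This proves the claim.

The whole path therefore lies on $\Sigma$, which contradicts $A\notin\Sigma$. ∎

### 6.2. Embedding the planar problem

On $\mathbb R^3$, with coordinates $(x,z)$, put
$$
Q=4z^2+3|x|^2,\qquad P_+=\tfrac27(3x_1-4z)^2+3x_2^2,\qquad P_-=\tfrac{24}7(x_1+z)^2+3x_2^2 .
$$
Then $P_++P_-=2Q$. The zero sets of $P_+$ and $P_-$ are the lines spanned by $(A,1)$ and $(B,1)$. For $0<\tau<1$, $b\in\mathbb R$ and $R>0$, define on closed curves
$$
J_{\tau,b,R}=\oint Q\,\|dx\|_1-8(1-\tau)\,z\,x\wedge dx+R\big(P_+\,dz^++P_-\,dz^-\big)-b\,zx_1\,dz .
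$$
Here $dz^\pm$ are the positive and negative parts of $dz$.

**Lemma 6.3.** *Let $b^*(\tau)=\frac97d(\tau)+\frac{25}3$. If $b>b^*(\tau)$, then $J_{\tau,b,R}$ takes negative values for every $R$. If $b<b^*(\tau)$, then $J_{\tau,b,R}\ge0$ for large $R$.*

*Proof.* Go straight from $0$ to $(A,1)$, follow a path to $(B,1)$ in the plane $z=1$, and return straight to $0$. The infimum of the costs of these loops is
$$
\Big(\frac{112}{27}-\frac{4b}9\Big)+d(\tau)+\Big(\frac73-\frac b3\Big)=\frac79\big(b^*(\tau)-b\big).
$$
This proves the first assertion.

For the second, as in Lemma 5.1, it suffices to find a locally Lipschitz $\Phi$ such that, a.e. and for all $v\in\mathbb R^2$,
$$
\nabla_x\Phi\cdot v\le Q\|v\|_1-8(1-\tau)\,z\,x\wedge v,\tag{6.3}
$$
$$
-RP_-\le\partial_z\Phi+b\,zx_1\le RP_+ .\tag{6.4}
$$

*A planar function.* We first construct a Lipschitz function $\varphi$ on $\mathbb R^2$, constant outside a compact set, such that
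$$
\nabla\varphi\cdot v\le G_\tau(x,v)\quad\text{a.e., for all }v,\tag{6.5}
$$
and such that $H:=3\varphi-x\cdot\nabla\varphi+bx_1$ is negative a.e. near $A$ and positive a.e. near $B$.

Let $d_A(x)$ be the infimum of the $G_\tau$-costs of paths from $A$ to $x$. It is locally Lipschitz and satisfies (6.5). By (6.2) it tends to infinity with $|x|$. For small $\delta>0$ put
$$
\varphi_0=\min\{(d_A-\delta)^+,\ d(\tau)-2\delta\}.
$$
This function satisfies (6.5). It vanishes near $A$, and it equals $d(\tau)-2\delta$ near $B$ and near infinity.

For $X\in\{A,B\}$, put $\kappa_X=q(X)-\delta$ and
$$
\varphi_X(x)=\Big(\varepsilon-\big|\kappa_X(x_1-X_1)-\tfrac\varepsilon2\big|-\tau|x_2|\Big)^+ .
$$
By (6.1), $G_\tau(X,\pm\mathbf e_1)=q(X)$, and by (6.2), $G_\tau(x,\pm\mathbf e_2)\ge4\tau$. So for small $\varepsilon\in\,]0,\delta[$, the function $\varphi_X$ satisfies (6.5) and is supported where $\varphi_0$ is locally constant. Near $X$ we have $\partial_1\varphi_X=\kappa_X$.

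Thus $\varphi=\varphi_0+\varphi_A+\varphi_B+c$ satisfies (6.5) for every constant $c$. On small enough neighbourhoods of $A$ and of $B$ we have, respectively,
$$
H=3c-\tfrac{112}9+\tfrac43b+O(\delta),\qquad H=3c+3d(\tau)+7-b+O(\delta).
$$
The second value exceeds the first by $\frac73(b^*(\tau)-b)+O(\delta)$. We fix $\delta$ small and then choose $c$ so that the signs are as required.

*The function $\Phi$.* Choose $\eta\in\,]0,1/8]$ such that $\varphi$ is constant on $\{r\ge1/\eta\}$. For $z>0$ put
$$
\Phi(x,z)=(1-\tau)\min\Big\{1,\frac z{\eta r}\Big\}W(x)+z^3\varphi(x/z).
$$
Set $\Phi(x,0)=0$ and extend $\Phi$ as an odd function. It is locally Lipschitz and homogeneous of degree 3. All terms in (6.3) and (6.4) are even in $(x,z)$, so it is enough to check these inequalities for $z>0$.

Where $z>\eta r$, inequality (6.3) is (6.5), by homogeneity. Where $z<\eta r$, we may assume by rotation that $x=(r,s)$ with $|s|\le r$. Then
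$$
\nabla_x\Phi=(1-\tau)\frac z\eta\Big(-s-\frac{s^3}{r^2},\ \frac{3s^2}r-r\Big).
$$
Hence $\|\nabla_x\Phi\|_\infty+8zr\le2r^2+r^2\le Q$, which gives (6.3).

The middle term of (6.4) is essentially bounded by a multiple of $|x|^2+z^2$. Near the rays through $(A,1)$ and $(B,1)$ it equals $z^2H(x/z)$. It is therefore nonpositive on a conical neighbourhood of the zero set of $P_+$, and nonnegative on a conical neighbourhood of the zero set of $P_-$. So (6.4) holds for large $R$. ∎

### 6.3. Conclusion

The gauge of the convex hull of a cross has the form $\sum(a_i|v^i|+a_i'v^i)$ with $a_i>0$. In (5.1), absorb the linear part into $\omega$ and rescale the coordinates. This identifies $\mathcal C(K)$ linearly with the cone $\mathcal K_m$ of pairs $(Q_0,\omega)$ such that
$$
\oint Q_0\|dy\|_1+\omega\ge0\quad\text{on all closed curves in }\mathbb R^m .
$$
For $m>3$, the cone $\mathcal K_3$ is the linear section of $\mathcal K_m$ formed by the data that involve only the first three coordinates. So it suffices to treat $m=3$.

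We have
$$
P_+dz^++P_-dz^-=Q|dz|+\tfrac12(P_+-P_-)\,dz .
$$
In the coordinates $(x,Rz)$, the functional $J_{\tau,b,R}$ is therefore of the above form, with coefficients rational in $(\tau,b,R)$. Suppose that $\mathcal K_3$ is subanalytic. By Lemma 6.3,
$$
b^*(\tau)=\sup\{b:\ J_{\tau,b,R}\ge0\text{ for some }R>0\},
$$
so $b^*$ is globally subanalytic on $]0,1[$. Hence $d(\tau)-d(0)\sim c\tau^\gamma$ with $c>0$. Lemma 6.1 gives $\gamma\ge1$, while Lemma 6.2 gives $\gamma<1$. This contradiction proves a).

For b), let $\mathcal N\supseteq\mathcal C(K)$ be semialgebraic. We may intersect it with $\{Q_0\ge0\}$. If $\operatorname{int}\mathcal N$ were contained in $\mathcal C(K)$, then $\mathcal C(K)$ would equal the closure of $\operatorname{int}\mathcal N$, because it is closed and convex with nonempty interior. It would then be semialgebraic. So $\operatorname{int}\mathcal N\setminus\mathcal C(K)$ is a nonempty open set, and $Q_0$ is positive definite on it. Remark 2.4 now gives b).

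Finally, nonnegativity on all loops with at most $N$ linear pieces is a semialgebraic condition on $L$. So c) follows from a). ∎

**Remark 6.4 (Other control sets).** Theorem 2.5 covers every planar convex body with $0$ in its interior. Theorem 2.7 is proved only for crosses, the configurations that define balancedness. We expect that $\mathcal C(K)$ fails to be semialgebraic for every polytope $K$ of dimension at least three, but we have not proved this.

## References

[1] F. Angrisani and F. Rampazzo, *Higher order necessary conditions for optimal controls not ranging in the interior*, arXiv:2505.00790, 2025.

[2] V. I. Arnold, *Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations*, Funct. Anal. Appl. 4 (1970), 173–180.

[3] S. Aubry and P. Y. Le Daeron, *The discrete Frenkel–Kontorova model and its extensions I*, Physica D 8 (1983), 381–422.

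[4] A. V. Dmitruk, *Quadratic conditions for the Pontryagin minimum in an optimal control problem that is linear with respect to control, with a constraint on the control*, Dokl. Akad. Nauk SSSR 272 (1983), 285–289.

[5] A. V. Dmitruk, *Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem*, in Differential Geometry and Control, Proc. Sympos. Pure Math. 64, AMS, 1999, 163–198.

[6] A. V. Dmitruk and A. A. Milyutin, *A condition of Legendre type for optimal control problems, linear in the control*, in Calculus of Variations and Optimal Control (A. Ioffe, S. Reich and I. Shafrir, eds.), Chapman & Hall/CRC, 2000.

[7] R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum Press, 1978.

[8] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control 4 (1966), 716–731.

[9] A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim. 15 (1977), 256–293.

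[10] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, 1962.

[11] L. van den Dries, *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc. 15 (1986), 189–193.
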